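# A Second Law for Semi-passive Velocity Field Control: Conditions for Passivity under Energy Injection and Limits on Extractable Work

Claude

*Autonomous unpublished manuscript*

**Abstract—** Semi-passive velocity field control refills a fictitious flywheel whenever the closed-loop energy falls below a threshold, and is therefore regarded as giving up passivity. This paper asks how much work an environment with unlimited force and time can actually extract. We show that the flywheel obeys an entropy balance in which the external force does not appear. Consider a time-invariant field on a compact convex workspace, a forward-spinning flywheel, any diagonal compensation gains, and a sufficiently large alignment gain. The closed loop is then passive at all energy levels if and only if the desired momentum field is a gradient. If the potential is convex and the flywheel energy starts inside the dead zone, the maximal extractable work has a closed form that does not involve the compensation gains. For constant inertia and linear compensation, the dead zone sets a sharp limit on the gain anisotropy that can be tolerated at every compensation strength. For time-varying fields, explicit gain conditions yield force-independent bounds on work and average power. Analytical examples apply the results to published controller parameters.

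**Index Terms—** Available storage, energy compensation, passivity, second law, semi-passive velocity field control (SPVFC).

## I. Introduction

Passivity with respect to external force and velocity limits the work that a controlled mechanical system can do on its surroundings. It is the usual basis for stable contact with unknown passive environments [1], [2]. Many controllers obtain it by paying for their actions from a virtual reservoir. A finite reservoir may run empty before the task is finished, and refilling it is commonly viewed as the point at which passivity is lost [3].

Passive velocity field control (PVFC) [4] uses a fictitious flywheel as the reservoir. The damping controller in [5] needs no reservoir for conservative fields and uses an energy tank otherwise. Valves [6] limit the power drawn from such tanks. To avoid the restrictions of passivity, the method in [7] switches between conservative and nominal modes, while [8] adds energy compensation to PVFC. The SPVFC of Dang, Honji, and Wada [9] injects energy below one threshold and removes it above another. However, [9] certifies passivity only while injection is inactive, and its power bound is proportional to an assumed bound on the external force. The failure of the kinetic energy as a storage function does not exclude other storage functions. It thus remains to be asked: *is the semi-passive closed loop really non-passive, and how much work can be extracted from it?*

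Our answer draws on thermodynamics. Free energies have long served as storage functions [1], [10]. In particular, [11] gives sufficient conditions for a two-port system to be cyclo-passive at one port when the output at the other is held constant. The alignment term of PVFC also has the form of a Gaussian isokinetic thermostat, for which gradient fields are known to be special [12], [13]. These results do not cover SPVFC, whose flywheel energy varies and whose motion is driven by an arbitrary external force.

This paper derives an entropy balance for the unmodified control law of [9]. For time-invariant fields and a forward-spinning flywheel, it yields necessary conditions for passivity. These are also sufficient when the compensation is matched to the inertia or the alignment gain is large. In those two cases we obtain exact values of the extractable work for flywheel energies in the dead zone. In contrast to [5] and [11], the conditions are proved necessary and the reservoir is refilled by feedback. In contrast to [6] and [9], the resulting bound on average power needs neither a valve nor a force bound.

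Section II formulates the problem, and Section III proves the results. Section IV gives examples. Limitations and conclusions follow in Sections V and VI.

***Notations:*** $\|v\|$ is the Euclidean norm, $\|v\|_M^2:=v^\top Mv$, and $\|p\|_*^2:=p^\top M^{-1}p$. The vector $\lfloor v\rceil^\gamma$ has entries $\operatorname{sgn}(v_i)|v_i|^\gamma$. We write $\operatorname{sym}A:=(A+A^\top)/2$ and $\ln^+z:=\max\{\ln z,0\}$. The smallest eigenvalue of $M$ is $l_{\min}(M)$.

## II. Preliminaries

### A. Problem Formulation

The mechanical system and the flywheel are
$$M(q)\ddot q+C(q,\dot q)\dot q=\tau+\tau_{ext},\qquad m_f\ddot q_f=\tau_f, \tag{1}$$
where $q\in\mathbb R^n$, $M\succ0$, $C$ is linear in $\dot q$, and $\dot M-2C$ is skew-symmetric. Let $q^a=(q,q_f)$, $M^a=\operatorname{diag}(M,m_f)$, $C^a=\operatorname{diag}(C,0)$, and
$$v:=\dot q,\qquad \omega:=\sqrt{m_f}\,\dot q_f,\qquad k_f:=\tfrac12\omega^2,\qquad k^a:=\tfrac12\|v\|_M^2+k_f .$$

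For a smooth field $V(q,t)$ and a constant $E^a>0$, put
$$P:=MV,\qquad c:=\sqrt{2E^a-\|V\|_M^2},\qquad V^a:=(V,\,c/\sqrt{m_f}).$$
We call $P$ the desired momentum field. The particular field used in [9] is
$$V=\dot q_d-\psi(q-q_d). \tag{2}$$
With $P^a=M^aV^a$, $p=M^a\dot q^a$, and $w=M^a\dot V^a+C^aV^a$, the SPVFC law for $\tau^a=(\tau,\tau_f)$ is
$$\tau^a=\frac{wP^{a\top}-P^aw^\top}{2E^a}\dot q^a+\kappa\,(P^ap^\top-pP^{a\top})\dot q^a-s\left(K_1\dot q^a+K_2\lfloor\dot q^a\rceil^\gamma\right). \tag{3}$$

Here $\kappa>0$ is the alignment gain, $\gamma\in(0,1)$, and
$$s=\eta_{\max}\sigma_+(k^a)-\eta_{\min}\sigma_-(k^a),\qquad \eta_{\min},\eta_{\max}>0 .$$
The functions $\sigma_\pm$ are Lipschitz with values in $[0,1]$. The function $\sigma_+$ is positive exactly above $k_+$. The function $\sigma_-$ is positive exactly below $k_-$ and equals one below $k_--\delta_1$, where $0<\delta_1<k_-<k_+$. Thus $[k_-,k_+]$ is the dead zone, and we set $\omega_-:=\sqrt{2k_-}$.

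Throughout, $K_1=\operatorname{diag}(K_r,m_fa_1)\succ0$, where $K_r$ may depend smoothly on $q$, and $K_2\succeq0$ is constant and diagonal. The phrase "any gains" refers to this class. The gains are called *matched* if $K_1=a_1M^a$ and $K_2=0$.

A *motion* is any solution of (1) and (3) with piecewise continuous $\tau_{ext}$ that stays in the operating region. No bound on $\tau_{ext}$ is imposed. The state is $x=(q,v,\omega)$, and the extracted work is
$$W(t):=-\int_0^tv^\top\tau_{ext}\,dt .$$
An operating region is needed because (3) is defined only where $c>0$. For time-invariant fields we use the following one.

**Assumption 1:** The field is time-invariant. The operating region is a compact convex set $\mathcal Q$ with nonempty interior, near which $M$, $C$, and $V$ are smooth and $c>0$.

### B. Fundamental Theories

**Definition 1** *(Passivity):* The available storage $W^*(x)$ is the supremum of $W(t)$ over all motions from $x$ and all $t\ge0$. The closed loop is called passive if $W^*(x)<\infty$ at every state with $\omega>0$.

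**Theorem 1** [1]: On a forward-invariant set of states, $W^*$ is finite if and only if there is a function $H\ge0$ with $H(x(t))\le H(x(0))-W(t)$ along all motions. Every such storage function satisfies $W^*\le H$.

**Lemma 1:** Let a scalar differential equation be continuous and periodic in time and Lipschitz in the state. In a compact forward-invariant interval, every solution converges to a periodic solution.

*Proof:* The period map is continuous and increasing, so its iterates converge monotonically to a fixed point. ∎

## III. Main Results

### A. Entropy Balance of the Flywheel

Write $K_2=\operatorname{diag}(K_{2r},\,m_f^{(1+\gamma)/2}a_2)$, and define
$$g(\omega):=a_1\omega+a_2\lfloor\omega\rceil^\gamma,\qquad \lambda:=g(\omega)/\omega\ge a_1,$$
$$\Pi_r:=v^\top K_rv+v^\top K_{2r}\lfloor v\rceil^\gamma\ge0,\qquad \Pi:=\Pi_r+\omega g(\omega).$$
Let $L$ be the matrix with $Lv=M\frac{\partial V}{\partial q}v+C(q,v)V$, and put
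$$B:=\frac{cI_n+PV^\top/c}{2E^a},\qquad D:=\kappa cM-\operatorname{sym}(BL),\qquad N:=BM\,\partial_tV. \tag{4}$$
Since $BM=(cM+PP^\top/c)/(2E^a)$ and $c^2+\|V\|_M^2=2E^a$, we have $\|N\|_*\le\|\partial_tV\|_M/c$.

**Lemma 2:** Every motion satisfies
$$\dot k^a=v^\top\tau_{ext}-s\Pi, \tag{5}$$
$$\dot\omega=v^\top Dv-(\kappa\omega P+N)^\top v-s\,g(\omega). \tag{6}$$
In particular, while $\omega>0$,
$$\frac{d}{dt}\ln k_f=\frac2\omega\left(v^\top Dv-N^\top v\right)-2\kappa P^\top v-2s\lambda. \tag{7}$$
Conversely, any $C^1$, piecewise $C^2$ curve $q(t)$ in the operating region, together with a solution of (6), is a motion.

*Proof:* The first two matrices in (3) and $\dot M-2C$ are skew-symmetric, which gives (5).

Let $w_r=M\partial_tV+Lv$ denote the first $n$ entries of $w$. Then $P^{a\top}\dot q^a=P^\top v+c\omega$ and $w^\top\dot q^a=w_r^\top v+\dot c\,\omega$. Dividing the last row of (3) by $\sqrt{m_f}$, we obtain
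$$\dot\omega=\frac{\dot c\,P^\top v-c\,w_r^\top v}{2E^a}+\kappa\left(c\|v\|_M^2-\omega P^\top v\right)-s\,g(\omega).$$
Differentiating $c^2+\|V\|_M^2=2E^a$ gives $\dot c=-V^\top w_r/c$. The first term therefore equals $-v^\top Bw_r$, and (6) and (7) follow.

For the converse, define $\tau_{ext}$ by the first equation of (1). ∎

The converse lets the environment *brake* the system at any interior point of $\mathcal Q$. The curve $q+t(1-t/\varepsilon)^2v$, $0\le t\le\varepsilon$, ends at rest at $q$. Its velocity is bounded uniformly in $\varepsilon$, so $\omega$ and $\int s\Pi\,dt$ change by only $O(\varepsilon)$.

**Remark 1:** If $N=0$ and $P=-\nabla U$, then (7) reads
$$\frac d{dt}\left(\ln k_f-2\kappa U\right)=\frac2\omega v^\top Dv-2s\lambda .$$
This is the entropy balance of an ideal gas with temperature $k_f$ and volume $e^{-2\kappa U}$. The term in $D$ is the entropy production, and the term in $s$ is the entropy supplied by the compensation. The dead zone admits heat only at low energy and rejects it only at high energy, which is the opposite of what a heat engine requires.

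The compensation also acts on the joints, so this argument needs a condition on the gains.

**Definition 2:** Let $T\in[k_-,k_+]$ and $\vartheta\in[0,1]$. The design is *$(T,\vartheta)$-admissible* if $D\succeq0$ and
$$s\,(\Pi-2T\lambda)+\frac{2\vartheta T}{\omega}\,v^\top Dv\ge0 \tag{8}$$
throughout the operating region, for all $v$ and all $\omega>0$.

**Lemma 3:** Each of the following gives admissibility.

(a) Let $K_2=0$ and $D\succeq0$. If the eigenvalues of $(M^a)^{-1}K_1$ lie in $[\mu_1,\mu_2]$ with $\mu_2/\mu_1\le k_+/k_-$, the design is $(k_-\mu_2/a_1,\,0)$-admissible. For matched gains it is thus $(k_-,0)$-admissible.

(b) Let $D\succeq dM$ with $d>0$. The design is $(T,\vartheta)$-admissible if, for all $v$,
$$2\vartheta Td\ge\eta_{\max}\,g(\sqrt{2T}),\qquad \Pi_r\le2a_1(T-k_-)+\frac{2\vartheta Td}{\eta_{\min}\omega_-}\|v\|_M^2. \tag{9}$$

(c) Let $M$, $M^{-1}$, $K_r$, $L$, and $1/c$ be bounded, as they are under Assumption 1. For any gains there is $\kappa^*$ such that the design is $(k_-,\frac12)$-admissible for all $\kappa\ge\kappa^*$.

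*Proof:* (a) Here $\lambda=a_1\in[\mu_1,\mu_2]$, so $T=k_-\mu_2/a_1\in[k_-,k_+]$. If $s<0$, then $\Pi\le2\mu_2k_-=2T\lambda$. If $s>0$, then $\Pi\ge2\mu_1k_+\ge2T\lambda$.

(b) Note that $\Pi-2T\lambda=\Pi_r-\lambda(2T-\omega^2)$. Suppose $s>0$, so that $k^a>T$. If $\omega^2\ge2T$, then (8) is immediate. Otherwise $0<2T-\omega^2\le\|v\|_M^2$, so
$$s(\Pi-2T\lambda)\ge-\eta_{\max}\,g(\sqrt{2T})\,\|v\|_M^2/\omega ,$$
and the first inequality in (9) gives (8).

Suppose $s<0$. Then $\omega<\omega_-$, $k^a<k_-$, and
$$\Pi-2T\lambda\le\Pi_r-2a_1(T-k^a). \tag{10}$$
The second inequality in (9) now gives (8).

(c) By (4), $D\succeq dM$ with $d\to\infty$ as $\kappa\to\infty$. For large $d$, the case $s>0$ follows as in (b).

For $s<0$, put $\Delta=k_--k^a$ and let $\ell$ be the Lipschitz constant of $s$. Then $|s|\le\ell\Delta$, and (10) yields
$$|s|(\Pi-2k_-\lambda)\le\ell\Delta\max\{\Pi_r-2a_1\Delta,\,0\}\le\frac{\ell\,\Pi_r^2}{8a_1}.$$
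In this case $\|v\|_M\le\omega_-$, so the last expression is at most $A\|v\|_M^2$ with $A$ independent of $\kappa$. Hence (8) holds once $d\ge A\omega_-/k_-$. ∎

### B. Extractable Work Analysis

For $\theta>0$, define
$$h_T(\theta):=\begin{cases}\theta,&\theta\ge T,\\ T+T\ln(\theta/T),&\theta\le T.\end{cases}$$
This function is $C^1$ and satisfies $h_T(\theta)\le\theta$ and $\theta h_T'(\theta)=\max\{\theta,T\}$. We call $\int_0^tP^\top v\,dt$ the *progress* of a motion along the field.

**Theorem 2:** Let Assumption 1 hold and $\omega(0)>0$.

(a) If the design is $(T,\vartheta)$-admissible, then $\omega$ remains positive. Every motion whose progress never exceeds $I\ge0$ satisfies
$$W(t)\le k^a(0)-h_T\!\left(k_f(0)e^{-2\kappa I}\right). \tag{11}$$

(b) Let $q(0)$ be interior and $k_-\le k_f(0)<k_+$. Let $\Gamma$ be a smooth path in $\mathcal Q$ from $q(0)$ along which $P^\top dq\ge0$, and put $I=\int_\Gamma P^\top dq$. For any gains, braking and then following $\Gamma$ slowly extracts at least
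$$k^a(0)-h_{k_-}\!\left(k_f(0)e^{-2\kappa I}\right),$$
up to an arbitrarily small error.

*Proof:* (a) Put
$$u:=I-\int_0^tP^\top v\,dt\ge0,\qquad \theta:=k_fe^{-2\kappa u},\qquad H:=k^a-h_T(\theta).$$
Since $\theta h_T'(\theta)\ge T$, we have $h_T(\theta)\le h_T(k_f)-2\kappa Tu$. Therefore
$$H\ge\tfrac12\|v\|_M^2+2\kappa Tu\ge0. \tag{12}$$
With $\Theta=\max\{\theta,T\}$, equations (5) and (7) give, while $\omega>0$,
$$\dot H=v^\top\tau_{ext}-\left[s(\Pi-2\Theta\lambda)+\frac{2\Theta}{\omega}v^\top Dv\right].$$

If $\Theta=T$, the bracket is nonnegative by (8) and $D\succeq0$. Otherwise $k_f\ge\theta>T\ge k_-$. Then $s\ge0$ and $\Pi\ge2\lambda k_f\ge2\Theta\lambda$, so the bracket is again nonnegative. Thus
$$H(t)\le H(0)-W(t). \tag{13}$$
Since $H\to\infty$ as $\omega\to0$, inequality (13) prevents $\omega$ from reaching zero in finite time. Combining (12) and (13) gives (11).

(b) Brake in time $\varepsilon$. Then traverse $\Gamma$ from rest to rest in time $1/\varepsilon$ with speed $O(\varepsilon)$. The estimates below concern this traversal.

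Fix a small $\mu>0$. At $k_f=k_--\mu$, the term $-2s\lambda$ in (7) exceeds a positive constant, whereas the other terms are $O(\varepsilon)$. Hence $k_f\ge k_--\mu$ throughout for small $\varepsilon$, and $\int|v^\top Dv|/\omega\,dt=O(\varepsilon)$.

On any interval where $k_f\ge k_-$, we have $s\ge0$ and $P^\top v\ge0$, so $\ln k_f$ rises by at most $O(\varepsilon)$. This has two consequences. First, $k^a<k_+$ and $s\le0$ throughout. Second, once $k_f\le k_-$, it stays below $k_-+O(\varepsilon)$.

Let $k_e$ be the final value of $k_f$, and put $\theta_0=k_f(0)e^{-2\kappa I}$. Integrating (7) gives
$$J:=-\int2s\lambda\,dt=\ln(k_e/\theta_0)+O(\varepsilon),\qquad J\ge0 .$$
If $k_f>k_-$ throughout, then $J=0$. Otherwise $k_e=k_-+O(\mu+\varepsilon)$ and $\theta_0\le k_e+O(\varepsilon)$. In both cases,
$$k_e=\max\{\theta_0,k_-\}+O(\mu+\varepsilon).$$
Finally, $-s\Pi\ge-2s\lambda k_f$, so (5) yields
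$$W\ge k^a(0)-k_e+(k_--\mu)J-O(\varepsilon).$$
The right-hand side tends to $k^a(0)-h_{k_-}(\theta_0)$ as $\varepsilon\to0$ and then $\mu\to0$. ∎

**Remark 2:** The bound (11) depends on progress and not on elapsed time. When $T=k_-$, part (b) shows that it is sharp. On a closed contour with $P^\top dq\ge0$, the maximal long-run work per lap is then exactly $2\kappa k_-\oint P^\top dq$.

### C. Necessary and Sufficient Conditions for Passivity

Consider the following conditions on $\mathcal Q$.

- **(C1)** $MV=-\nabla U$ for some function $U$, normalized so that $\min_{\mathcal Q}U=0$.
- **(C2)** $D\succeq0$.

**Theorem 3:** Let Assumption 1 hold.

(a) For any gains, if $W^*$ is finite at one state with $q$ interior and $\omega>0$, then (C1) and (C2) hold.

(b) If (C1) holds and the design is $(T,\vartheta)$-admissible, the closed loop is passive with the storage function
$$H_T(x):=k^a-h_T\!\left(k_fe^{-2\kappa U(q)}\right)\ \ge\ \tfrac12\|v\|_M^2+2\kappa T\,U(q). \tag{14}$$

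(c) In (b), let $T=k_-$, let $q$ be interior, and let $\omega>0$ with $k_-\le k_f<k_+$. Suppose that a smooth path on which $U$ is nonincreasing joins $q$ to a zero of $U$, as is the case for convex $U$. Then $W^*(x)=H_{k_-}(x)$.

Consequently, for matched gains, passivity is equivalent to (C1) and (C2). For any gains and $\kappa\ge\kappa^*$, passivity is equivalent to (C1).

*Proof:* Taking $I=U(q(0))$ in the proof of Theorem 2(a) gives $u=U(q)$, so (12) and (13) prove (b). Part (c) follows from (b) and Theorem 2(b). The two equivalences follow from (a), (b), and Lemma 3.

For (a), suppose that (C1) or (C2) fails. We construct a motion with $W\to\infty$.

*Step 1 (Slow motions).* Brake so that $v=0$ and $\omega>0$. Choose
$$0<\omega_1<\min\{\omega,\omega_-\},\qquad \omega_2>\max\{\omega,\sqrt{2k_+}\}.$$
At $v=0$, the right-hand side of (6) is positive at $\omega_1$ and negative at $\omega_2$. By compactness, the same holds for $\|v\|\le\varepsilon_0$ with some $\varepsilon_0>0$. Thus $[\omega_1,\omega_2]$ is invariant at such speeds. Decrease $\varepsilon_0$ so that these speeds also satisfy $\frac12\|v\|_M^2\le k_+-\sqrt{k_-k_+}$.

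*Step 2 (A cycle that drains entropy).* Put $y=2v^\top Dv/\omega-2\kappa P^\top v$. We claim that there is a periodic curve with speed at most $\varepsilon_0$ such that, for every $\omega(t)\in[\omega_1,\omega_2]$,
$$\oint y\,dt<0,\qquad \oint|y|\,dt<\tfrac12\ln(k_+/k_-). \tag{15}$$

If (C2) fails, then $b^\top D(q_0)b<0$ for some vector $b$ and some interior point $q_0$. Take $q=q_0+\varepsilon b\sin t$. Then $\oint P^\top v\,dt=0$ and $y=O(\varepsilon)$, so (15) holds for small $\varepsilon$.

If (C1) fails, convexity of $\mathcal Q$ implies that $\partial_iP_j\ne\partial_jP_i$ at some interior point. By Stokes' theorem, a small and suitably oriented circle satisfies
$$\oint P^\top dq>0,\qquad 2\kappa\oint|P^\top dq|<\tfrac14\ln(k_+/k_-).$$
At speed $\varepsilon$, the term in $D$ contributes $O(\varepsilon)$ to both integrals in (15). This proves the claim.

*Step 3 (Positive work per period).* Move slowly to this curve and follow it forever. By Lemma 1, $\omega$ converges to a periodic solution of (6). On that solution, (7) gives $\oint2s\lambda\,dt=\oint y\,dt<0$. Hence $s(t_0)<0$, and so $k_f(t_0)<k_-$, at some time $t_0$.

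Suppose that $s(t_1)>0$ at a time $t_1$ within one period after $t_0$. Then $k_f(t_1)>\sqrt{k_-k_+}$ by Step 1. Let $t'$ be the last time before $t_1$ at which $k_f=k_-$. On $[t',t_1]$ we have $s\ge0$, and therefore
$$\tfrac12\ln(k_+/k_-)<\ln\left(k_f(t_1)/k_-\right)\le\oint|y|\,dt,$$
which contradicts (15).

Thus $s\le0$ on the periodic solution, and $-\oint s\Pi\,dt>0$. Along the actual motion, $k^a$ is bounded and the integral of $-s\Pi$ over successive periods tends to this positive number. By (5), $W\to\infty$. ∎

**Remark 3:** Suppose that the environment can supply at most the energy $E_0$. In the setting of Theorem 3(b),
$$\tfrac12\|v\|_M^2+2\kappa TU(q)\le H_T(x(0))+E_0,$$
even though the flywheel is being refilled. If the right-hand side is below $2\kappa T\min_{\partial\mathcal Q}U$, the system cannot reach the boundary of $\mathcal Q$.

For the original PVFC ($s\equiv0$), equation (7) with (C1), (C2), and $\omega(0)>0$ gives $k_f(t)\ge k_f(0)e^{-2\kappa U(q(0))}$. No motion in $\mathcal Q$ can then deplete the flywheel.

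**Remark 4:** The direction of the flywheel matters. Equation (6) with $N=0$ is invariant under $(\omega,D)\mapsto(-\omega,-D)$. The proof of Theorem 3(a) therefore gives $W^*=\infty$ at every interior state with $\omega<0$, unless $D\preceq0$ on $\mathcal Q$.

The next theorem shows that a condition on the gains cannot be omitted from Theorem 3(b), and that the ratio in Lemma 3(a) is optimal.

**Theorem 4:** Let Assumption 1 hold and $K_2=0$. Suppose that, at an interior point $q_0$, the ratio of the largest to the smallest eigenvalue of $M^{-1}K_r$ exceeds $k_+/k_-$. Then the closed loop is not passive for some $\eta_{\min},\eta_{\max}$.

In particular, let $M$ and $K_r$ be constant, let (C1) and (C2) hold, and let $a_1$ lie between the extreme eigenvalues of $M^{-1}K_r$. The closed loop is then passive for all $\eta_{\min},\eta_{\max}$ if and only if their ratio is at most $k_+/k_-$.

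*Proof:* Evaluate $M$ and $K_r$ at $q_0$. By hypothesis, there are vectors $v_1,v_2$ with
$$\tfrac12\|v_1\|_M^2<k_-,\qquad \tfrac12\|v_2\|_M^2>k_+,\qquad v_1^\top K_rv_1>v_2^\top K_rv_2 .$$
For a function $b(\xi)$ of period one, write $\bar\sigma_\pm=\sigma_\pm(\frac12\|b\|_M^2)$ and
$$\chi_0=\frac{\int_0^1\bar\sigma_-\,d\xi}{\int_0^1\bar\sigma_+\,d\xi},\qquad W_0=\int_0^1(\bar\sigma_--\chi_0\bar\sigma_+)\,b^\top K_rb\,d\xi .$$
If $b$ equals $v_1,-v_1,v_2,-v_2$ on successive quarters of the period, then $W_0>0$. Mollification gives a smooth $b$ with zero mean and $W_0>0$.

Take $\eta_{\min}=\varepsilon^{-2}$ and $\eta_{\max}=\chi\varepsilon^{-2}$, and prescribe
$$q(t)=q_0+\varepsilon^2\int_0^{t/\varepsilon^2}b\,d\xi,\qquad \omega(0)=\varepsilon .$$
By (6), the function $z(\xi)=\omega(\varepsilon^2\xi)/\varepsilon$ satisfies
$$z'=a_1(\bar\sigma_--\chi\bar\sigma_+)z+O(\varepsilon),\qquad z(0)=1,$$
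uniformly for $\xi\in[0,1]$ and bounded $\chi$. In the limit $\varepsilon=0$, the quantity $z(1)-1$ changes sign at $\chi=\chi_0$. By the intermediate value theorem, there are values $\chi_\varepsilon\to\chi_0$ with $z(1)=1$.

These motions are periodic and have $\omega>0$. By (5), their work per period tends to $W_0>0$, so $W^*=\infty$ for small $\varepsilon$. The sufficiency in the last statement follows from Lemma 3(a) and Theorem 3(b). ∎

### D. Time-varying Velocity Fields

When $N\ne0$, entropy production alone no longer keeps $\omega$ away from zero, and the injection term is needed for this purpose.

**Assumption 2:** On the operating region, now any set of pairs $(q,t)$ with $c>0$, we have $D\succeq dM$ with $d>0$, $\|V\|_M\le\bar V$, and $\|N\|_*\le\bar N$. The design is $(T,\vartheta)$-admissible with $\vartheta<1$.

**Theorem 5:** Let Assumption 2 hold. Suppose that $0<\omega_*<\sqrt{2(k_--\delta_1)}$ satisfies
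$$f^2<4d\,\eta_{\min}\,g(\omega_*),\qquad dr^2-fr>\eta_{\max}\,g(\omega_*), \tag{16}$$
where $f=\kappa\omega_*\bar V+\bar N$ and $r=\sqrt{2(k_--\delta_1)-\omega_*^2}$. If $\omega(0)\ge\omega_*$, then $\omega\ge\omega_*$ along every motion, and
$$W(t)\le F(x(0))+2\kappa T\int_0^tP^\top v\,dt+\frac{T}{2(1-\vartheta)d\,\omega_*}\int_0^t\|N\|_*^2\,dt, \tag{17}$$
where $F:=k^a-T-T\ln(k_f/T)\ge0$.

*Proof:* At $\omega=\omega_*$, equation (6) gives
$$\dot\omega\ge d\|v\|_M^2-f\|v\|_M-s\,g(\omega_*).$$
If $\|v\|_M\le r$, then $s=-\eta_{\min}$, so $\dot\omega\ge\eta_{\min}g(\omega_*)-f^2/(4d)>0$. If $\|v\|_M\ge r$, then $\dot\omega\ge dr^2-fr-\eta_{\max}g(\omega_*)>0$, because (16) implies $dr>f$. Hence $\omega\ge\omega_*$ is invariant.

Combining (5), (7), and (8), we obtain
$$\dot F\le v^\top\tau_{ext}+\frac{2T}{\omega}\left[(\kappa\omega P+N)^\top v-(1-\vartheta)d\|v\|_M^2\right]. \tag{18}$$
Since $N^\top v-(1-\vartheta)d\|v\|_M^2\le\|N\|_*^2/(4(1-\vartheta)d)$, integration gives (17). ∎

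**Remark 5:** Let the bounds of Lemma 3(c) hold, let $\partial_tV$ be bounded, and let $a_2>0$ as in [9]. The hypotheses of Theorem 5 then hold for all large $\kappa$ with $\omega_*=1/\kappa$. Indeed, $f$ is constant, $d$ grows like $\kappa$, and $d\,g(\omega_*)$ grows like $\kappa^{1-\gamma}$.

**Corollary 1:** In Theorem 5, let $V$ be the field (2), let $M$ be constant, let $M\psi$ be symmetric positive definite, and let $c\ge c_0>0$. Put $U=\frac12V^\top M\psi^{-1}V$. There is a constant $A$, independent of the motion, such that
$$W(t)\le F(x(0))+2\kappa T\,U(q(0),0)+A\int_0^t\|\ddot q_d+\psi\dot q_d\|\,dt .$$
In particular, the work extractable over an infinite horizon is finite when $\dot q_d$ and $\ddot q_d$ are integrable.

*Proof:* We have $U\ge0$ and $\nabla_qU=-P$, so $P^\top v=-\dot U+\partial_tU$. Moreover, $\partial_tU=V^\top M\psi^{-1}\partial_tV$ and $\|N\|_*^2\le\bar N\|\partial_tV\|_M/c_0$. Substituting these relations and $\partial_tV=\ddot q_d+\psi\dot q_d$ into (17) gives the bound. ∎

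### E. Power Flow Bound

The entropy balance also limits the rate of work extraction when the closed loop is not passive.

**Corollary 2:** Under the hypotheses of Theorem 5, put $G=k^a+T\ln^+(k_-/k_f)$. Every motion satisfies, for $t_1\le t_2$,
$$W(t_2)-W(t_1)\le G(x(t_1))+\rho\,(t_2-t_1), \tag{19}$$
where
$$\rho=\frac{T}{2(1-\vartheta)d}\ \max_{\omega_*\le\omega\le\omega_-}\frac{(\kappa\omega\bar V+\bar N)^2}{\omega}.$$
For a time-invariant field, Assumption 2 and $\omega(0)>0$ suffice, with $\rho=T\kappa^2\omega_-\bar V^2/(2(1-\vartheta)d)$.

*Proof:* The function $G$ is locally Lipschitz in time while $\omega>0$. At almost every time with $k_f\ge k_-$, we have $\dot G=\dot k^a\le v^\top\tau_{ext}$, because $s\ge0$.

When $k_f<k_-$, we have $\dot G=\dot F$. Maximizing the bracket in (18) over $v$ gives $\dot G\le v^\top\tau_{ext}+\rho$. Integration and $G\ge0$ yield (19).

If $N=0$, the same estimate holds for all $\omega>0$. It keeps $G$ finite, and hence keeps $\omega$ positive. ∎

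**Remark 6:** For matched gains and a time-invariant field, $\rho$ is independent of the injection strength. It can also be nearly attained. Let $M$ and $V\ne0$ be constant on $\mathbb R^n$ with $C=0$, so that $d=\kappa c$. For $v=\omega V/(2c)$ and any $k^a<k_-$, a suitable $\eta_{\min}$ makes $\dot\omega=0$ in (6). This steady motion delivers the power $\kappa k^a\omega\|V\|_M^2/(2c)$, which tends to
$$\rho\left(1+\frac{\|V\|_M^2}{4c^2}\right)^{-1/2}$$
as $k^a\to k_-$. The limit exceeds $0.89\rho$ whenever $\|V\|_M^2\le E^a$.

## IV. Analytical Example

### A. Settings

We use the parameters of [9]: $n=2$, $m_f=10$, $E^a=10$, $\psi=30I_2$, $\kappa=0.5$, $K_1=K_2=2I_3$, $\gamma=3/5$, $\eta_{\min}=\eta_{\max}=1$, and $[k_-,k_+]=[9,11]$. The reference $q_d$ is a fixed set point, and $e=q-q_d$.

Here $a_1=0.2$ and $a_2<0.32$. Young's inequality gives $|v_i|^{1.6}\le1.6v_i^2+0.0125$, so $\Pi_r\le5.2\|v\|^2+0.05$. By (9), the design is $(9.125,\,1)$-admissible whenever $D\succeq dM$ with
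$$d\ge0.1,\qquad d\,l_{\min}(M)\ge1.21. \tag{20}$$

### B. Constant Inertia

Let $M=I_2$, $C=0$, and $\mathcal Q=\{\|e\|\le2/15\}$, and use the field (2). Then $c\ge2$, $D\succeq2cM\succeq4M$, and $U=15\|e\|^2$. By (20) and Theorem 3(b), the closed loop is passive.

Start at rest with $\|e\|=0.1$, $\omega>0$, and $k_f=10$ J. Theorems 2(b) and 3(b) give $H_9\le W^*\le H_{9.125}$, that is,
$$1.401\ \text{J}\le W^*\le1.409\ \text{J}.$$
The flywheel holds 10 J and has no refilling limit, yet only about 1.4 J can ever be extracted within $\mathcal Q$.

### C. Two-link Manipulator

The manipulator of [9] has
$$M=\begin{bmatrix}M_1+M_2+2R\cos q_2&M_2+R\cos q_2\\ M_2+R\cos q_2&M_2\end{bmatrix},$$
with $M_1\approx0.9945$, $M_2\approx0.2320$, and $R\approx0.3813$. For the field (2), $P=-30M(q)e$, and
$$\partial_1P_2-\partial_2P_1=-30R\,(2e_1+e_2)\sin q_2 .$$
This does not vanish identically on any open set. By Theorem 3(a), no choice of gains makes the closed loop passive, even though the reference is at rest.

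Now use $V=-30M(q)^{-1}M(q_d)e$, which agrees with (2) to first order at $q_d$. Condition (C1) holds with $U=15e^\top M(q_d)e$. At $q=q_d=(1.29,-1.67)$, we have $D=2\sqrt{20}\,M$ and $l_{\min}(M)>0.19$. Hence (20) holds on a sufficiently small ball around $q_d$.

On that ball, the closed loop is passive with the published gains. From rest at $q_d$ with $\omega>0$ and $k_f=10$ J, formula (14) gives $W^*=0$.

## V. Discussion and Limitation

For time-invariant fields, the analysis separates three causes of non-passivity: circulation of $MV$, a negative direction of $D$, and unsuitable compensation gains. Under Assumption 1, the last two can always be removed by increasing $\kappa$. The first can be removed only by changing the field.

Several limitations remain. For unmatched gains and moderate $\kappa$, a gap remains between the necessary and the sufficient conditions. For time-varying fields, only sufficient conditions are proved. Inequality (19) bounds work over time intervals and does not bound instantaneous power, which an arbitrary external force can make arbitrarily large. Finally, the results assume an exact model, unsaturated actuators, and motions within the operating region.

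## VI. Conclusion

The flywheel of SPVFC obeys an entropy balance that holds for every external force. For time-invariant fields on compact convex workspaces, a forward-spinning flywheel, and a sufficiently large alignment gain, the closed loop is passive despite energy injection exactly when the desired momentum field is a gradient. Under the stated gain conditions, the same balance gives sharp limits on extractable work for time-invariant fields and force-independent bounds for time-varying ones. Necessary conditions for time-varying fields and robustness to inertia errors remain open.
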